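\documentclass[11pt,a4paper]{article}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[round]{natbib}
\usepackage[a4paper,total={16cm,22cm}]{geometry}
\usepackage[hidelinks]{hyperref}

\newtheorem{model}{Model}
\newtheorem{assumption}{Assumption}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}

\newcommand{\BR}{\mathbb{R}}
\newcommand{\BP}{\mathbb{P}}
\newcommand{\CN}{\mathcal{N}}
\newcommand{\Id}{\mathrm{Id}}
\newcommand{\eps}{\varepsilon}
\newcommand{\mumin}{\mu_{\min}}
\newcommand{\tod}{\overset{d}{\to}}
\newcommand{\toP}{\overset{\BP}{\to}}
\DeclareMathOperator{\LR}{LR}
\DeclareMathOperator{\sign}{sign}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\vecop}{vec}

\title{The distribution of the conditional likelihood-ratio test\\
by completing the square}
\author{Claude}
\date{Autonomous unpublished manuscript}

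\begin{document}
\maketitle

\begin{abstract}
\noindent
We give a short proof of Londschien's theorem on the weak-instrument limit of the
conditional likelihood-ratio statistic with several endogenous variables.
One completion of squares identifies the minimum in the statistic with the smallest
root of the theorem's polynomial. The chi-squared variables come from one rotation
of a Gaussian vector. The proof is self-contained, keeps the original assumptions,
and uses no determinants, no eigenvalue interlacing, and no theory of the limited
information maximum likelihood estimator.
\end{abstract}

\section{Introduction}

An instrument shifts a treatment without otherwise affecting the outcome, and so can
identify a causal effect despite hidden confounding. If the shift is small, the usual
estimators are far from Gaussian and tests built on them are unreliable.
\citet{staiger} formalize this situation by letting the first-stage coefficients
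shrink at rate $n^{-1/2}$. The tests of \citet{ar}, \citet{kleibergen2002}, and
\citet{moreira} remain valid in this regime.

\citet{moreira} treats one endogenous variable and compares the likelihood-ratio
statistic with a critical value that depends on an estimate of instrument strength.
With $m$ endogenous variables, this estimate is an $m\times m$ concentration matrix.
\citet{kleibergen2007} bounds the null distribution using its smallest eigenvalue.
For known reduced-form covariance, \citet{hillier} evaluates the conditional
distribution function analytically for $m=2$ and suggests a simulation method for
larger $m$. \citet{exact} expresses the limiting distribution through all $m$
eigenvalues and the smallest root of an explicit polynomial. That proof turns the
statistic into a determinantal equation, reduces this to arrowhead form, and then
studies projections onto sample singular vectors.

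We prove the same theorem more directly. The statistic is defined by a minimization,
and we keep it in that form. A minimum over a sphere is continuous in the data, so we
can pass to the Gaussian limit before choosing any singular vectors. In the limit, we
find the minimum by completing $m$ scalar squares. The remainder is the theorem's
polynomial, up to a nonzero factor. The whole argument is in
Appendix~\ref{app:proofs}. Section~\ref{sec:comparison} lists the steps it removes and
credits the ideas it borrows.

\section{Main result}

The setting is that of \citet{exact}, written with stacked observations.

\begin{model}\label{model}
The outcomes $y\in\BR^n$, endogenous covariates $X\in\BR^{n\times m}$, and
instruments $Z\in\BR^{n\times k}$ satisfy
\[
y=X\beta_0+\eps,\qquad X=n^{-1/2}Z\Pi_0+V_X,
\]
with random errors $\eps$ and $V_X$. The parameters $\beta_0\in\BR^m$ and
$\Pi_0\in\BR^{k\times m}$ do not depend on $n$, and $\Pi_0$ has rank $m$.
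\end{model}

\noindent We use the rank condition only through $k\geq m$.

\begin{assumption}\label{ass}
Put $\Psi:=(Z^TZ)^{-1/2}Z^T(\eps,V_X)$. For some positive definite matrices $\Omega$
and $Q$,
\[
\tfrac1n(\eps,V_X)^T(\eps,V_X)\toP\Omega,\qquad
\vecop(\Psi)\tod\CN(0,\Omega\otimes\Id_k),\qquad
\tfrac1nZ^TZ\toP Q.
\]
\end{assumption}

Write $P_Z:=Z(Z^TZ)^{-1}Z^T$ and $M_Z:=\Id_n-P_Z$. The likelihood-ratio statistic at
the true parameter is
\[
\LR(\beta_0):=r(\eps)-\inf_{b\in\BR^m}r(y-Xb),
\qquad\text{where}\quad r(u):=(n-k)\frac{u^TP_Zu}{u^TM_Zu}.
\]
We write an infimum so as not to assume that a minimizer exists. Let
$\hat\lambda=(\hat\lambda_1,\dots,\hat\lambda_m)$ list, in increasing order, the
eigenvalues of the concentration matrix
\begin{equation}\label{eq:conc}
(n-k)\,[\tilde X^TM_Z\tilde X]^{-1}\tilde X^TP_Z\tilde X,
\qquad\text{where}\quad
\tilde X:=X-\eps\,\frac{\eps^TM_ZX}{\eps^TM_Z\eps}.
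\end{equation}
For numbers $0\leq\lambda_1\leq\dots\leq\lambda_m$ and $q_0,\dots,q_m\geq0$, set
$q_+:=q_0+\dots+q_m$ and
\[
p(\mu):=(\mu-q_+)\prod_{i=1}^m(\mu-\lambda_i)
-\sum_{i=1}^m\lambda_iq_i\prod_{j\geq1,\,j\neq i}(\mu-\lambda_j).
\]

\begin{theorem}[\citealp{exact}]\label{thm}
The polynomial $p$ has a smallest real root $\mumin(\lambda,q)$, and
\[
0\leq\mumin(\lambda,q)\leq\min(\lambda_1,q_0).
\]
Put $L(\lambda,q):=q_+-\mumin(\lambda,q)$, and take independent
$q_0\sim\chi^2(k-m)$ and $q_1,\dots,q_m\sim\chi^2(1)$. Under Model~\ref{model} and
Assumption~\ref{ass}, the asymptotic distribution of $\LR(\beta_0)$, conditional on
the eigenvalues being $\lambda$, is that of $L(\lambda,q)$. That is,
\begin{equation}\label{eq:main}
\bigl(\LR(\beta_0),\hat\lambda\bigr)\tod\bigl(L(\Lambda,q),\Lambda\bigr)
\end{equation}
for a random vector $\Lambda$ independent of $q$.
\end{theorem}

\noindent The proof is on page~\pageref{proof:thm}. If $k=m$, then $q_0=0$.

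Display~\eqref{eq:main} spells out the conditional convergence in \citet{exact},
which is argued there through the asymptotic independence of the $q_i$ and the
concentration matrix. It implies that the law of $\LR(\beta_0)$ given
$\hat\lambda\in A$ converges to that of $L(\Lambda,q)$ given $\Lambda\in A$, for every
Borel set $A$ with $\BP[\Lambda\in A]>0=\BP[\Lambda\in\partial A]$. The theorem cannot
be read as conditioning on the exact value of $\hat\lambda$ at finite $n$:
Appendix~\ref{app:cond} shows that this reading fails even for i.i.d.\ data.

The two earlier asymptotic results follow.

\begin{corollary}[\citealp{moreira}; \citealp{kleibergen2007}]\label{cor:bound}
The limit satisfies
\[
L(\lambda,q)\leq
\tfrac12\Bigl(q_+-\lambda_1+\sqrt{(q_++\lambda_1)^2-4q_0\lambda_1}\Bigr).
\]
Equality holds if $\lambda_1=\dots=\lambda_m$, and in particular if $m=1$.
\end{corollary}

\noindent The conditional test also has exact asymptotic size.

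\begin{corollary}\label{cor:size}
In the setting of Theorem~\ref{thm}, let $G(z,\lambda):=\BP[L(\lambda,q)\geq z]$. The
$p$-value $G(\LR(\beta_0),\hat\lambda)$ is asymptotically uniform on $[0,1]$ and
asymptotically independent of $\hat\lambda$.
\end{corollary}

\noindent Both corollaries are proved on page~\pageref{proof:cor}.

\section{Computation}

\citet{exact} evaluates $G$ by finding $\mumin$ with Newton's method. Our proof shows
that the root is not needed for this. Taking $\mu=q_+-z$ in \eqref{eq:sign} below and
using $\mumin\leq\lambda_1$ gives
\[
L(\lambda,q)<z\quad\Longleftrightarrow\quad
q_+<z+\lambda_1\ \text{ and }\
\sum_{i=1}^m\frac{\lambda_iq_i}{\lambda_i+z-q_+}<z.
\]
A Monte Carlo $p$-value thus takes one sum per draw of $q$. The idea of evaluating
the distribution function without the smallest root is due to \citet{hillier}.

\section{Comparison with earlier arguments}\label{sec:comparison}

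\subsection*{What is removed}

We know of no proof of Theorem~\ref{thm} as stated other than that of \citet{exact}.
Four parts of that argument are no longer needed.

\begin{enumerate}
\item It starts from Corollary~9 and Proposition~10 of \citet{guide} on the limited
information maximum likelihood estimator. The latter carries a technical condition
that makes the minimum exist. We need only that a continuous function has the same
infimum on a dense subset.

\item It reaches $p$ through a chain of determinantal equations and a lemma on
arrowhead determinants. We obtain $p$ from identity~\eqref{eq:square}, which is checked
by expanding a square.

\item It builds the $q_i$ from sample singular vectors and derives their joint limit
from asymptotic independence and Cochran's theorem. This takes care, since singular
vectors are not everywhere continuous in the matrix. We take the limit first. The
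rotation is then a fixed matrix, the $q_i$ are exactly chi-squared, and repeated
eigenvalues need no attention.

\item It gets $\mumin\leq\lambda_1$ from the interlacing theorem. We get both upper
bounds on $\mumin$ by evaluating a quadratic form at two vectors.
\end{enumerate}

\subsection*{What is borrowed}

The independent pair $(S,T)$ below is that of \citet{moreira}, and \citet{exact} also
uses the singular value decomposition of $T$. \citet{ag} use orthogonal invariance to
reduce the conditioning matrix to its singular values, within a much longer analysis
of uniform size in moment condition models. Replacing a ratio by its numerator minus
$\mu$ times its denominator is the device of \citet{dinkelbach}. In instrumental
variables regression, it produces the objective function of k-class estimators
\citep[Proposition~3]{guide}. Completing the square is the elementary form of taking
a Schur complement, and the equation $g(\mu)=0$ below is the secular equation of total
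least squares \citep{golub}. Our contribution is the short route through these ideas.
The proof relies on no result from the papers cited.

\begin{thebibliography}{99}

\bibitem[Anderson and Rubin(1949)]{ar}
Anderson, T.~W. and H.~Rubin (1949). Estimation of the parameters of a single equation
in a complete system of stochastic equations. \emph{Annals of Mathematical
Statistics} 20(1), 46--63.

\bibitem[Andrews and Guggenberger(2019)]{ag}
Andrews, D.~W.~K. and P.~Guggenberger (2019). Identification- and singularity-robust
inference for moment condition models. \emph{Quantitative Economics} 10(4),
1703--1746, and supplement.

\bibitem[Dinkelbach(1967)]{dinkelbach}
Dinkelbach, W. (1967). On nonlinear fractional programming. \emph{Management Science}
13(7), 492--498.

\bibitem[Golub and Van~Loan(1980)]{golub}
Golub, G.~H. and C.~F. Van~Loan (1980). An analysis of the total least squares
problem. \emph{SIAM Journal on Numerical Analysis} 17(6), 883--893.

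\bibitem[Hillier(2009)]{hillier}
Hillier, G. (2009). On the conditional likelihood ratio test for several parameters in
IV regression. \emph{Econometric Theory} 25(2), 305--335.

\bibitem[Kleibergen(2002)]{kleibergen2002}
Kleibergen, F. (2002). Pivotal statistics for testing structural parameters in
instrumental variables regression. \emph{Econometrica} 70(5), 1781--1803.

\bibitem[Kleibergen(2007)]{kleibergen2007}
Kleibergen, F. (2007). Generalizing weak instrument robust IV statistics towards
multiple parameters, unrestricted covariance matrices and identification statistics.
\emph{Journal of Econometrics} 139(1), 181--216.

\bibitem[Londschien(2025a)]{exact}
Londschien, M. (2025a). The exact distribution of the conditional likelihood-ratio
test in instrumental variables regression. arXiv:2509.04144.

\bibitem[Londschien(2025b)]{guide}
Londschien, M. (2025b). A statistician's guide to weak-instrument-robust inference in
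instrumental variables regression with illustrations in Python. arXiv:2508.12474.

\bibitem[Moreira(2003)]{moreira}
Moreira, M.~J. (2003). A conditional likelihood ratio test for structural models.
\emph{Econometrica} 71(4), 1027--1048.

\bibitem[Staiger and Stock(1997)]{staiger}
Staiger, D. and J.~H. Stock (1997). Instrumental variables regression with weak
instruments. \emph{Econometrica} 65(3), 557--586.

\end{thebibliography}

\appendix
\section{Proofs}\label{app:proofs}

\begin{lemma}\label{lem}
Let $0\leq\lambda_1\leq\dots\leq\lambda_m$ and $q_0\geq0$, and let $q_i=s_i^2$ with
$s_i\in\BR$ for $i=1,\dots,m$. Let $\mu_*$ be the minimum of
\[
H(a,c):=q_0a^2+\sum_{i=1}^m\bigl(s_ia+\sqrt{\lambda_i}\,c_i\bigr)^2
\]
on the unit sphere $a^2+\|c\|^2=1$ in $\BR\times\BR^m$. Then
$0\leq\mu_*\leq\min(\lambda_1,q_0)$, and $\mu_*$ is the smallest real root of $p$.
\end{lemma}

\begin{proof}
We have $0\leq\mu_*\leq H(0,e_1)=\lambda_1$. If $\lambda_1=0$, this gives
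$\mu_*\leq q_0$. Otherwise, $\mu_*\leq H(1,c)=q_0$ for $c_i=-s_i/\sqrt{\lambda_i}$,
because $(1,c)$ has length at least one.

For $\mu<\lambda_1$, complete the square in each $c_i$:
\begin{equation}\label{eq:square}
H(a,c)-\mu\,(a^2+\|c\|^2)
=\sum_{i=1}^m(\lambda_i-\mu)
\Bigl(c_i+\frac{s_i\sqrt{\lambda_i}}{\lambda_i-\mu}\,a\Bigr)^2-g(\mu)\,a^2,
\end{equation}
where
\[
g(\mu):=\mu-q_++\sum_{i=1}^m\frac{\lambda_iq_i}{\lambda_i-\mu}
=\frac{p(\mu)}{\prod_{i=1}^m(\mu-\lambda_i)}.
\]
The sum in \eqref{eq:square} is nonnegative. On the sphere, it vanishes at exactly two
points, and both have $a\neq0$. The minimum of the right side over the sphere
therefore has the sign of $-g(\mu)$. The minimum of the left side is $\mu_*-\mu$, so
\begin{equation}\label{eq:sign}
\sign g(\mu)=\sign(\mu-\mu_*)\qquad\text{for all }\mu<\lambda_1.
\end{equation}
Hence $p$ has no root below $\mu_*$, and $p(\mu_*)=0$ if $\mu_*<\lambda_1$.

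If $\mu_*=\lambda_1$, then
$0\leq H(a,e_1)-\lambda_1(a^2+1)=2s_1\sqrt{\lambda_1}\,a+(q_+-\lambda_1)a^2$ for all
$a$. This forces $\lambda_1q_1=0$, so again
$p(\mu_*)=-\lambda_1q_1\prod_{j\geq2}(\lambda_1-\lambda_j)=0$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm}]\phantomsection\label{proof:thm}
Lemma~\ref{lem} proves the claims about $\mumin$. It remains to show \eqref{eq:main}.

\medskip\noindent\emph{Step 1: Standardize.}
As $M_ZX=M_ZV_X$, Assumption~\ref{ass} gives
\[
\hat\Omega:=\frac{(\eps,X)^TM_Z(\eps,X)}{n-k}
=\frac{(\eps,V_X)^T(\eps,V_X)-\Psi^T\Psi}{n-k}\toP\Omega.
\]
We may thus work on the event that $Z^TZ$ and $\hat\Omega$ are positive definite,
whose probability tends to one. Apply Gram--Schmidt to the columns of $(\eps,X)$ in
the inner product $u^TM_Zu'/(n-k)$. This yields an orthonormal basis
$(w,W)=(\eps,X)C_n$ of their span, whose first vector $w$ is a multiple of $\eps$.
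Here $C_n$ is the inverse of the upper triangular Cholesky factor of $\hat\Omega$. Put
\[
(S_n,T_n):=(Z^TZ)^{-1/2}Z^T(w,W),
\qquad\text{so that}\quad
r\bigl((w,W)v\bigr)=\frac{\|(S_n,T_n)v\|^2}{\|v\|^2}\quad\text{for }v\neq0.
\]
The nonzero multiples of the vectors $y-Xb=\eps+X(\beta_0-b)$ are dense in the span,
on which $r$ is scale invariant and continuous away from zero. Therefore
\[
\LR(\beta_0)=\|S_n\|^2-\min_{\|v\|=1}\|(S_n,T_n)v\|^2=:F(S_n,T_n).
\]
The matrix $\tilde X$ is $X$ minus its projection onto $\eps$ in the same inner
product. Its columns, like those of $W$, are thus a basis of the orthogonal complement
of $\eps$ in the span. So $\tilde X=WB$ with $B$ invertible, and the
matrix~\eqref{eq:conc} equals $B^{-1}T_n^TT_nB$. Hence $\hat\lambda=\ell(T_n)$, where
$\ell(t)$ lists the eigenvalues of $t^Tt$ in increasing order.

\medskip\noindent\emph{Step 2: Take the limit.}
The Cholesky factor is continuous, so $C_n\toP C$ with $C$ upper triangular and
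$C^T\Omega C=\Id_{m+1}$. By Slutsky's lemma,
\[
(S_n,T_n)=\Psi C_n+\bigl(0,(\tfrac1nZ^TZ)^{1/2}\Pi_0\bigr)C_n
\ \tod\ \Xi+\bigl(0,Q^{1/2}\Pi_0\bigr)C=:(S,T),
\]
where $\vecop(\Xi)\sim\CN(0,C^T\Omega C\otimes\Id_k)$ is standard Gaussian. As $C$ is
upper triangular, the first column of $(0,Q^{1/2}\Pi_0)C$ is zero. So
$S\sim\CN(0,\Id_k)$, independently of $T$. Both $F$ and $\ell$ are continuous, and thus
\[
\bigl(\LR(\beta_0),\hat\lambda\bigr)\tod\bigl(F(S,T),\ell(T)\bigr).
\]

\noindent\emph{Step 3: Rotate.}
Fix $t\in\BR^{k\times m}$ and let $\lambda=\ell(t)$. Take a singular value
decomposition $t=UDR^T$, with $U$ and $R$ orthogonal and $D\in\BR^{k\times m}$
diagonal with entries $\sqrt{\lambda_1},\dots,\sqrt{\lambda_m}$. Then $s:=U^TS$ is
standard Gaussian, so
\[
q_0:=s_{m+1}^2+\dots+s_k^2,\qquad q_1:=s_1^2,\quad\dots,\quad q_m:=s_m^2
\]
have the joint law stated in the theorem, whatever $t$ is. Moreover, $\|S\|^2=q_+$ and
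\[
\|Sa+tRc\|^2=\|sa+Dc\|^2=H(a,c).
\]
As $\|Rc\|=\|c\|$, Lemma~\ref{lem} gives $F(S,t)=L(\ell(t),q)$. Since $S$ and $T$ are
independent, integrating over the law of $T$ yields \eqref{eq:main} with
$\Lambda$ distributed as $\ell(T)$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:bound}]\phantomsection\label{proof:cor}
If $\lambda_1=0$, both sides equal $q_+$. Otherwise, replace each $\lambda_i$ by
$\lambda_1$ and each $c_i$ by $c_i\sqrt{\lambda_i/\lambda_1}$. This preserves $H(a,c)$
and does not shorten $(a,c)$. By Lemma~\ref{lem}, it cannot increase $\mumin$, and so
cannot decrease $L$. For equal eigenvalues,
\[
p(\mu)=(\mu-\lambda_1)^{m-1}\bigl(\mu^2-(q_++\lambda_1)\mu+q_0\lambda_1\bigr).
\]
The quadratic factor is nonpositive at $\lambda_1$, so its smaller root is $\mumin$.
Subtracting this root from $q_+$ gives the stated expression.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:size}]
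Fix $\lambda$. Almost surely, $L(\lambda,q)\geq q_1>0$. For $z>0$, the event
$L(\lambda,q)=z$ implies $p(q_+-z)=0$. This is a polynomial equation in $q_1$ with
leading coefficient $-(z+\lambda_1)\neq0$, so $L(\lambda,q)$ has no atoms. By
Lemma~\ref{lem} with $s_i=\sqrt{q_i}$, the function $L$ is continuous. Dominated
convergence then shows that $G$ is continuous. By \eqref{eq:main}, the $p$-value and
$\hat\lambda$ converge jointly to $G(L(\Lambda,q),\Lambda)$ and $\Lambda$. Given
$\Lambda$, the former is uniform.
\end{proof}

\section{Conditioning at a finite sample size}\label{app:cond}

This example is not part of the proof. It shows that Assumption~\ref{ass} does not
control the law of $\LR(\beta_0)$ given the exact value of $\hat\lambda$.

Let $k=m=1$, $Z_i=1$, and $\Pi_0=\pi=3.14\ldots$, and let $(\eps_i,\eta_i)$ be i.i.d.\
uniform on $\{-1,1\}^2$. Put $V_{X,i}=\eta_i$ if $\eps_i=1$ and
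$V_{X,i}=\sqrt2\,\eta_i$ otherwise. Assumption~\ref{ass} holds with
$\Omega=\diag(1,3/2)$ and $Q=1$. Let $N$ count the $i$ with $\eps_i=1$, and let
$\eta_\pm$ be the mean of the $\eta_i$ with $\eps_i=\pm1$. The event
$E_n:=\{0<N<n,\ |\eta_-|<1/2\}$ has probability tending to one. On $E_n$, the vector
$\tilde X$ is the intercept plus the residuals from regressing $X$ on a constant and
$\eps$, so
\[
\hat\lambda=\frac{n-1}{\rho}
\Bigl(\pi+\frac{\sqrt n}{2}\bigl(\eta_++\sqrt2\,\eta_-\bigr)\Bigr)^2,
\qquad
\rho:=N(1-\eta_+^2)+2(n-N)(1-\eta_-^2)>0.
\]
This is a quadratic in the transcendental number $\pi$ with algebraic coefficients.
Its value therefore determines $\rho$ and $\eta_++\sqrt2\,\eta_-$, and hence the
rational numbers $\eta_+$ and $\eta_-$. It also determines $N$, because $\rho$ is
affine in $N$ with slope $2\eta_-^2-\eta_+^2-1<0$.

As $k=m$, the infimum in $\LR(\beta_0)$ is zero, and
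$\LR(\beta_0)=(n-1)\bar\eps^2/(1-\bar\eps^2)$ with $\bar\eps=2N/n-1$. On $E_n$, the
statistic is thus a function of $\hat\lambda$. Its law given $\hat\lambda$ has an atom
whose mass tends to one in probability, whereas $L(\lambda,q)=q_1\sim\chi^2(1)$. The
conditioning in Theorem~\ref{thm} must therefore be understood in the limit, as
in~\eqref{eq:main}.

\end{document}
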